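\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\intK}{\operatorname{int}K}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Equivalence Verification by Testing:\\ Polynomially Tight Bounds for Deep Networks of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equivalence Verification by Testing}
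\institute{}
\maketitle

\begin{abstract}
Before a compressed neural network (NN) replaces its reference, one would like to bound the largest difference between the two.
Complete verifiers need exponential time in the worst case, while the bounds of fast verifiers can be off by an arbitrary factor.
We show that a third option exists for deep NNs in arbitrary input dimension.
Say that a ReLU NN has \emph{rank} $r$ if each hidden neuron depends on at most $r$ linear features of the input, where different neurons may use different features.
For every fixed depth and rank, we compute in deterministic polynomial time a test set on which the difference of two NNs is within a polynomial factor of its maximum over a given polytope.
The factor is independent of the weights, and the NNs need not be similar.
Beyond one hidden layer, no finite factor is achievable if depth or rank is unbounded, unless $\mathrm{P}=\mathrm{NP}$.
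We also determine the optimal dependence on the number $n$ of neurons for bias-free NNs with one hidden layer: Differential verification with optimally paired neurons achieves the factor $n^{1+o(1)}\sqrt d$ in dimension $d$, and no polynomial-time verifier achieves $n^{1-\gamma}\mathrm{poly}(d)$ for any $\gamma>0$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}
Pruning, quantization and distillation turn a trusted NN $f_1$ into a cheaper NN $f_2$.
Equivalence verification asks for a proof that $f_1-f_2$ is small on an input region~\cite{KKS20,ReluDiff}.
The problem is coNP-complete~\cite{TKKS21}, but \emph{differential verification}, which reasons about differences between neurons, often solves it quickly~\cite{ReluDiff,NeuroDiff}.
Teuber, Kern, Janzen and Beckert~\cite{TKJB25} introduced Differential Zonotopes and asked which equivalence properties such reasoning solves efficiently.
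They observed large gains for $\varepsilon$ equivalence, none for Top-1 equivalence, and shrinking gains for deeper NNs.

These gains come without a guarantee.
If $f_2$ is $f_1$ with its neurons permuted, one propagation pass may return a positive bound although the difference is zero.
Testing on sampled inputs has the opposite weakness, because two NNs may differ only on a region of exponentially small volume.
This paper asks for which architectures a polynomial-time verifier can be sound and also provably close to the truth.

\paragraph{Contribution.}
We answer this question in terms of depth and rank (Definition~\ref{def:rank}).
\begin{itemize}
\item[(C1)] Our main result is that NNs of fixed depth and rank admit efficiently computable test sets that determine $\max\norm{f_1-f_2}$ over any polytope up to a polynomial factor (Theorem~\ref{thm:test}). This covers all NNs of fixed depth whose inner layers have bounded fan-in, with dense first and last layers. With known hardness results it yields a dichotomy (Theorem~\ref{thm:dichotomy}).
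\item[(C2)] For these NNs, we decide exact equivalence in polynomial time and compute a Zonotope for $f_1-f_2$ that is polynomially tight in every direction (Corollary~\ref{cor:verify}).
\item[(C3)] We show that a nearly linear loss is unavoidable (Theorem~\ref{thm:lower}). For bias-free NNs with one hidden layer, we match this bound by a differential verifier (Theorem~\ref{thm:pairing}). In this setting, reasoning about pairs of neurons has the best exponent of any polynomial-time method.
\item[(C4)] We show by a short reduction that confidence-based equivalence admits no comparable guarantee, even if $f_1-f_2$ is known exactly (Proposition~\ref{prop:top1}).
\end{itemize}

\paragraph{Related Work.}
Differential abstract domains~\cite{ReluDiff,NeuroDiff,TKJB25}, their extension to global robustness~\cite{ATM26} and relational branch and bound~\cite{FZZZ26} are sound, and their precision is assessed experimentally.
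The closest algorithmic result is due to Stargalla \emph{et al.}~\cite{SHR25}: \emph{Exact} equivalence on $\R^d$ is in P for one hidden layer and coNP-complete for two.
For fixed depth and fixed input dimension one can enumerate all linear regions, and Froese \emph{et al.}~\cite{FGHS26} show that this is essentially optimal.
Both tractable classes have bounded rank.
We know of no earlier multiplicative guarantee for the equivalence of deep NNs in unbounded dimension.

Berner \emph{et al.}~\cite{BEG19} show that uniformly close shallow NNs need not have close weights.
Chen \emph{et al.}~\cite{CKM21} handle nearly cancelling neurons in one hidden layer by restriction to random lines, for learning in Gaussian mean square.
Stability estimates of H\"older type for sums of ReLUs go back to convex geometry~\cite{BL88}, and Pegoraro~\cite{Peg26} derives one by transport duality.
Theorem~\ref{thm:pairing} uses the same duality, but its estimate is linear in the distance and polynomial in the dimension.

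Our main proof builds on the filtration of Varchenko and Gelfand~\cite{VG87}, on the signed cones of Varchenko and Lawrence~\cite{Var87,Law91}, and on the wall-crossing argument for such cones (see~\cite{KSW03}).
These are exact identities.
What we add is a local, quantitative version that is unaffected by arbitrarily thin regions.

\paragraph{Overview.}
Section~\ref{sec:background} fixes notation and Section~\ref{sec:complexity} states the complexity results.
Section~\ref{sec:slices} constructs the test sets.
Section~\ref{sec:verify} derives the verifiers for $\varepsilon$ equivalence and Section~\ref{sec:class} treats classifiers.
Full proofs are in Appendix~\ref{apx:proofs}.

\section{Background}\label{sec:background}
We consider feed-forward ReLU NNs $f_1,f_2:\R^d\to\R^O$ with rational parameters and an affine output layer.
The \emph{depth} is the number of hidden layers, and $n\ge1$ counts the hidden neurons of both NNs together.
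We write $g=f_1-f_2$.
The vector $\Phi(\bx)\in\R^{n+1}$ lists the constant $1$ and the outputs of all hidden neurons, so every linear functional of $g$ has the form $\ba\cdot\Phi$.

Unless stated otherwise, the input region is a bounded polytope
\[
K=\{\bx\in\R^d\mid s_k(\bx)\ge0\text{ for }k=1,\dots,m\}
\]
given by non-constant rational affine functions $s_k$.
By passing to its affine hull, we assume that $K$ has non-empty interior.
Running times are measured in the bit size of the input.

\begin{definition}[Rank]\label{def:rank}
The \emph{rank} of a hidden neuron $v$ is the dimension spanned by the weight vectors of all first-layer neurons from which $v$ is reachable along a (possibly empty) path of non-zero weights.
The rank of an NN is the largest rank of its hidden neurons.
\end{definition}
NNs of depth one have rank at most one.
If the hidden layers $2,\dots,L$ are pruned to fan-in $b$, the rank is at most $b^{L-1}$.
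A sum of arbitrarily many dense NNs, each reading its own $r$-dimensional projection of the input, has rank at most $r$.
In all three cases, the NN as a whole may depend on all $d$ dimensions and have exponentially many linear regions.

\paragraph{Equivalence Verification.}
Fix a norm on $\R^O$, by default the maximum norm, and let $D=\max_{\bx\in K}\norm{g(\bx)}$.
The NNs are \emph{$\varepsilon$ equivalent} if $D<\varepsilon$~\cite{KKS20,ReluDiff}.
\begin{definition}[Verifier with factor $R$]
A \emph{verifier with factor $R$} returns a number $U$ with $D\le U\le R\,D$.
\end{definition}
Such a verifier is sound, and it proves $\varepsilon$ equivalence whenever the NNs are $\varepsilon/R$ equivalent.

\paragraph{Confidence-Based Verification.}
The NNs are \emph{Top-1 equivalent} if, throughout $K$, every maximal component of $f_1$ is a maximal component of $f_2$~\cite{KKS20}.
For $\delta\in(\frac12,1)$, \emph{$\delta$-Top-1 equivalence} requires this only for components $k$ with $\mathrm{softmax}_k(f_1(\bx))\ge\delta$.
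Such a component of $f_1(\bx)$ exceeds all others by at least $\ln\frac{\delta}{1-\delta}$~\cite{TKJB25}.

\section{Complexity of Approximate Verification}\label{sec:complexity}
Depth and rank determine whether any factor can be guaranteed (proof in Appendix~\ref{apx:hard}).
\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $2\le L\le\infty$ and $1\le r\le\infty$, and consider NNs of depth at most $L$ and rank at most $r$.
\begin{enumerate}
\item If $L$ and $r$ are finite, there is a deterministic polynomial-time verifier with factor $(mn)^{\mathcal O(r^3L)}$.
\item Otherwise no polynomial-time verifier has a finite factor, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
The first statement is new and follows from Theorem~\ref{thm:test}.
The second follows directly from known hardness results~\cite{FGHS26,FGS25,SHR25}.
Even on the tractable side, a polynomial loss is necessary (proof in Appendix~\ref{apx:hard}).
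\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\gamma,c>0$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time verifier has factor $n^{1-\gamma}d^{c}$.
This holds already for bias-free scalar NNs of depth one, both on $[-1,1]^d$ and on the Euclidean unit ball.
\end{theorem}
\noindent\emph{Proof Sketch.}
Three ReLUs form a thin ridge along a hyperplane, so a sum of ridges counts satisfied linear equations.
Maximizing this count is the problem \textsc{Max-Satisfy}, whose inapproximability is due to Feige and Reichman~\cite{FR06}.

\section{Equivalence Analysis via Slices}\label{sec:slices}
We now state the main result (proof in Appendix~\ref{apx:test}).
\begin{theorem}[Test Sets]\label{thm:test}
Fix $L,r\ge1$.
Given $K$ and two NNs of depth at most $L$ and rank at most $r$, one can compute in deterministic polynomial time a set $T\subseteq K$ and a number $R$, with $|T|,R\le(mn)^{\mathcal O(r^3L)}$, such that
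\[
\max_{\bx\in K}|\ba\cdot\Phi(\bx)|\ \le\ R\,\max_{\bx\in T}|\ba\cdot\Phi(\bx)|\qquad\text{for all }\ba\in\R^{n+1}.
\]
\end{theorem}
There is no assumption on the size of the weights or on the separation of the neurons.
This matters for equivalence, where large contributions cancel almost exactly.
The set $T$ depends only on $K$ and the hidden layers, so it remains valid when the output layers are retrained.

\paragraph{Functions of Bounded Order.}
Let $\ell_1,\dots,\ell_N$ be affine functions on $\R^d$.
For $\alpha\subseteq\{1,\dots,N\}$, let $X_\alpha=\{\bx\mid\ell_i(\bx)=0\text{ for all }i\in\alpha\}$, and call $\alpha$ \emph{live} if $X_\alpha$ meets $\intK$.
The family is \emph{simple} if $X_\alpha=\emptyset$ whenever the linear parts of the $\ell_i$, $i\in\alpha$, are dependent.
Let $\Omega$ be the set of points of $\intK$ at which no $\ell_i$ vanishes.
Its connected components are the \emph{cells}.
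\begin{definition}[Order]
A function $h:\Omega\to\R$ has \emph{order at most $q$} if
\[
h=\sum_{|\alpha|\le q}A_\alpha\prod_{i\in\alpha}\ind{\ell_i>0}
\]
for affine functions $A_\alpha$.
Only the zero function has order at most $-1$.
We write $h_\sigma$ for the affine function on $\R^d$ that agrees with $h$ on the cell $\sigma$.
\end{definition}
Up to a negligible perturbation, the rank bounds the order (proof in Appendix~\ref{apx:order}).
\begin{lemma}[Rank Bounds Order]\label{lem:order}
For NNs as in Theorem~\ref{thm:test} and $B\in\mathbb N$, one can compute in time polynomial in the input and in $B$ a simple family with $1\le N\le(n+1)^{rL+1}$ that has the following property.
Some map $\tilde\Phi:\Omega\to\R^{n+1}$ with components of order at most $r$ satisfies $\norm{\tilde\Phi-\Phi}_2\le2^{-B}$ on $\Omega$.
\end{lemma}

\paragraph{Selecting Cells.}
Algorithm~\ref{alg} selects polynomially many cells.
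It cuts every live $X_{\alpha_0}$ of codimension $q\le r$ by one $q$-dimensional slice.
Lengths and angles are measured in the Dikin norm of $K$ at a central point of $X_{\alpha_0}\cap K$.
This norm adapts to flats that only clip a small corner of $K$.

\begin{algorithm}[t]
\caption{Selection of test cells}\label{alg}
\begin{algorithmic}
\Require Polytope $K$, simple family $\ell_1,\dots,\ell_N$, order $r$
\State $\Sigma\gets\emptyset$
\For{each live $\alpha_0$ with $q:=|\alpha_0|\le r$}
\State $\bo\gets$ average of $m$ points that maximize $s_1,\dots,s_m$ on $X_{\alpha_0}\cap K$
\State use the Euclidean norm $\norm{\bv}^2=\sum_k\big(s_k(\bo+\bv)/s_k(\bo)-1\big)^2$
\State choose a generic point of $X_{\alpha_0}$ within distance $\frac14$ of $\bo$ \Comment{See \eqref{eq:generic}}
\State $E\gets$ the $q$-dimensional flat through this point orthogonal to $X_{\alpha_0}$
\For{each $\alpha$ of size $q$ such that $X_\alpha\cap E$ is a single point of $\intK$}
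\State add the $2^q$ cells around this point to $\Sigma$
\EndFor
\EndFor
\State \Return $\Sigma$
\end{algorithmic}
\end{algorithm}

Write $\norm{h}_\Sigma=\max_{\sigma\in\Sigma}\sup_\sigma|h|$.
The selected cells control the highest-order part of a function on all of $K$ (proof in Appendix~\ref{apx:peel}).
\begin{lemma}[Peeling]\label{lem:peel}
There is $R_1=(mN)^{\mathcal O(r)}$ such that every $h$ of order at most $q$, with $0\le q\le r$, can be written as $h=h'+h''$, where $h'$ has order at most $q-1$ and $\sup_\Omega|h''|\le R_1\norm{h}_\Sigma$.
\end{lemma}
\noindent\emph{Proof Sketch.}
For $|\alpha|=q$, the coefficient $A_\alpha$ is an alternating sum of the $2^q$ pieces $h_\sigma$ around a point of $X_\alpha$.
This does not bound $A_\alpha$, because a piece that is small on a thin cell can be huge outside it.
We attach a signed cone to each $\alpha$ and regroup the resulting sum by cells, which gives $h''(\bx)=\sum_\sigma\kappa_\sigma(\bx)h_\sigma(\bx)$ with integers $\kappa_\sigma(\bx)$.
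The key step shows that $\kappa_\sigma$ vanishes outside a polynomial dilate of $\sigma$.
If $\bx$ is far from $\sigma$ relative to the thickness of $\sigma$, we tilt the cones until none contains $\bx$.
The tilt flips cones only along very short edges of $\sigma$, and the flips at the two ends of such an edge cancel.
Hence no piece is ever extrapolated by more than a polynomial factor.

\section{Verification of Equivalence Properties}\label{sec:verify}
\paragraph{$\varepsilon$ Equivalence.}
To verify equivalence, we evaluate both NNs on $T$ (proof in Appendix~\ref{apx:test}).
\begin{corollary}[Verification by Testing]\label{cor:verify}
Let $T,R$ be as in Theorem~\ref{thm:test} and $D_T=\max_{\bx\in T}\norm{g(\bx)}$.
\begin{enumerate}
\item $D_T\le D\le R\,D_T$ for every norm on $\R^O$. In particular, $f_1=f_2$ on $K$ iff $f_1=f_2$ on $T$.
\item The Zonotope $\mathcal Z^\Delta$ with center $0$ and generators $R\,g(\bx)$, $\bx\in T$, satisfies
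\[
g(K)\subseteq\mathcal Z^\Delta\subseteq R\,|T|\operatorname{conv}\big(g(K)\cup-g(K)\big).
\]
\end{enumerate}
\end{corollary}
Thus we prove $\varepsilon$ equivalence if $D<\varepsilon/R$, and $T$ contains a counterexample if $D\ge R\varepsilon$.
Since $K$ is an arbitrary polytope, the corollary also bounds the largest output change under input perturbations.
It suffices to compare $f(\bx)$ with $f(\bx')$ on the polytope of pairs in $K$ with $\norm{\bx-\bx'}_\infty\le\rho$, which changes neither depth nor rank.

\paragraph{Optimal Differential Verification.}
For the NNs of Theorem~\ref{thm:lower} on the Euclidean unit ball, we can match the lower bound.
Here $g(\bx)=\bw_0\cdot\bx+\sum_{i=1}^na_i|\bw_i\cdot\bx|$, and we may assume $\bw_i\ne0$ for $i\ge1$.
Let $\mu_{ij}=\bw_i\cdot\bw_j/\norm{\bw_j}_2^2$.
On the ball, single neurons and pairs of neurons satisfy
\begin{equation}\label{eq:elementary}
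|\bw_i\cdot\bx|\le\norm{\bw_i}_2,\qquad
\big|\,|\bw_i\cdot\bx|-|\mu_{ij}|\,|\bw_j\cdot\bx|\,\big|\le\norm{\bw_i-\mu_{ij}\bw_j}_2 .
\end{equation}
Lock-step propagation pairs neurons by their index.
We let a linear program choose the pairs and split each neuron among several partners.
\begin{definition}[Pairing Bound]
Let $c_i$ (for $i\ge0$) and $c_{ij}$ be the right-hand sides in \eqref{eq:elementary}, rounded up to rationals by a factor of at most $2$.
With $\be_1,\dots,\be_n$ the unit vectors of $\R^n$, the \emph{pairing bound} is
\begin{align*}
U=c_0+\min\ &\sum_{i\ge1}c_i|z_i|+\sum_{i\ne j}c_{ij}|z_{ij}|\\
\text{s.t. }\ &(a_1,\dots,a_n)=\sum_{i\ge1}z_i\be_i+\sum_{i\ne j}z_{ij}\big(\be_i-|\mu_{ij}|\be_j\big).
\end{align*}
\end{definition}
The bound is computable in polynomial time, and its exponent is optimal by Theorem~\ref{thm:lower} (proof in Appendix~\ref{apx:pairing}).
\begin{theorem}[Optimality of Pairing]\label{thm:pairing}
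For every $\gamma>0$ there is a constant $C_\gamma$ such that, for all bias-free scalar NNs of depth one on the unit ball,
\[
D\le U\le C_\gamma\,n^{1+\gamma}\sqrt d\;D.
\]
\end{theorem}
The functions $g$ above are exactly the differences of support functions of two Zonotopes, and $D$ is their Hausdorff distance.
Theorems~\ref{thm:lower} and~\ref{thm:pairing} therefore also determine how well this distance can be approximated, up to factors $n^{o(1)}\mathrm{poly}(d)$.

\section{Equivalence Verification for Classifiers}\label{sec:class}
Theorem~\ref{thm:test} bounds the change of every margin between two classes.
By the margin bound in Section~\ref{sec:background}, it certifies $\delta$-Top-1 equivalence on all of $K$ whenever
\[
\ln\frac{\delta}{1-\delta}\ \ge\ R\max_{\bx\in T}\max_{k,j}|g_k(\bx)-g_j(\bx)|.
\]
One might hope to approximate the best valid $\delta$ as well.
Teuber \emph{et al.}~\cite{TKJB25} argue that bounds on $g$ do not help with Top-1 equivalence.
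The following statement confirms this in the worst case (proof in Appendix~\ref{apx:hard}).
\begin{proposition}[Hardness for Classifiers]\label{prop:top1}
For every $\delta\in(\frac12,1)$, it is NP-hard to distinguish Top-1 equivalent NNs from NNs that are not $\delta$-Top-1 equivalent.
This holds for NNs of depth one on $[0,1]^d$ that differ only in one output bias.
\end{proposition}

\paragraph{Limitations.}
Our results are worst-case guarantees in exact arithmetic, and we have not implemented the algorithms.
The factor in Theorem~\ref{thm:test} is far too large for direct use, and we know the optimal exponent only in the setting of Theorem~\ref{thm:pairing}.
Dense deep NNs with many inputs are not covered, which by Theorem~\ref{thm:dichotomy} is unavoidable.

\section{Conclusion}
At fixed depth and rank, polynomially many tests determine the distance of two ReLU NNs up to a polynomial factor, whatever their widths, weights and input dimension.
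Both restrictions are necessary.
For bias-free NNs with one hidden layer, differential reasoning attains the best possible exponent once the neurons are paired optimally.

\paragraph{Future Work.}
It remains open whether the factor $n^{1+o(1)}\mathrm{poly}(m)$ is achievable on all polytopes and for every fixed depth and rank.
On the practical side, the pairing program could choose which neurons a differential abstract domain relates.

\begin{thebibliography}{99}
\bibitem{ATM26} Athavale, A., Teuber, S., Maffei, M., Bartocci, E., Nickovic, D., Weissenbacher, G.: Differential zonotopes for verifying global robustness of DNNs. arXiv:2606.21282 (2026)
\bibitem{AK08} Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. \textbf{74}(1) (2008)
\bibitem{Bang51} Bang, T.: A solution of the ``plank problem''. Proc. Amer. Math. Soc. \textbf{2} (1951)
\bibitem{BS92} Berman, P., Schnitger, G.: On the complexity of approximating the independent set problem. Inf. Comput. \textbf{96}(1) (1992)
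\bibitem{BEG19} Berner, J., Elbr\"achter, D., Grohs, P.: How degenerate is the parametrization of neural networks with the ReLU activation function? In: NeurIPS (2019)
\bibitem{BL88} Bourgain, J., Lindenstrauss, J.: Projection bodies. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math., vol. 1317. Springer (1988)
\bibitem{CKM21} Chen, S., Klivans, A.R., Meka, R.: Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727 (2021)
\bibitem{FR06} Feige, U., Reichman, D.: On the hardness of approximating Max-Satisfy. Inf. Process. Lett. \textbf{97}(1) (2006)
\bibitem{FGHS26} Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, extended version (2026)
\bibitem{FGS25} Froese, V., Grillo, M., Skutella, M.: Complexity of injectivity and verification of ReLU neural networks. In: COLT (2025)
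\bibitem{FZZZ26} Fukuda, K., Zhang, Z., Zhang, G., Zhao, J.: Branch and bound for relational verification of neural networks. arXiv:2608.13118 (2026)
\bibitem{HM06} Har-Peled, S., Mendel, M.: Fast construction of nets in low-dimensional metrics and their applications. SIAM J. Comput. \textbf{35}(5) (2006)
\bibitem{Has99} H{\aa}stad, J.: Clique is hard to approximate within $n^{1-\epsilon}$. Acta Math. \textbf{182} (1999)
\bibitem{KSW03} Karshon, Y., Sternberg, S., Weitsman, J.: The Euler--Maclaurin formula for simple integral polytopes. Proc. Natl. Acad. Sci. USA \textbf{100}(2) (2003)
\bibitem{KKS20} Kleine B\"uning, M., Kern, P., Sinz, C.: Verifying equivalence properties of neural networks with ReLU activation functions. In: CP (2020)
\bibitem{Law91} Lawrence, J.: Polytope volume computation. Math. Comp. \textbf{57} (1991)
\bibitem{ReluDiff} Paulsen, B., Wang, J., Wang, C.: ReluDiff: Differential verification of deep neural networks. In: ICSE (2020)
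\bibitem{NeuroDiff} Paulsen, B., Wang, J., Wang, J., Wang, C.: NeuroDiff: Scalable differential verification of neural networks using fine-grained approximation. In: ASE (2020)
\bibitem{Peg26} Pegoraro, M.: Persistence spheres: A bi-continuous linear representation of measures for partial optimal transport. arXiv:2603.15384 (2026)
\bibitem{Sch14} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd edn. Cambridge University Press (2014)
\bibitem{SHR25} Stargalla, M., Hertrich, C., Reichman, D.: The computational complexity of counting linear regions in ReLU neural networks. arXiv:2505.16716 (2025)
\bibitem{TKJB25} Teuber, S., Kern, P., Janzen, M., Beckert, B.: Revisiting differential verification: Equivalence verification with confidence. In: TACAS (2025), arXiv:2410.20207
\bibitem{TKKS21} Teuber, S., Kleine B\"uning, M., Kern, P., Sinz, C.: Geometric path enumeration for equivalence verification of neural networks. In: ICTAI (2021)
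\bibitem{Var87} Varchenko, A.N.: Combinatorics and topology of the disposition of affine hyperplanes in real space. Funct. Anal. Appl. \textbf{21} (1987)
\bibitem{VG87} Varchenko, A.N., Gelfand, I.M.: Heaviside functions of a configuration of hyperplanes. Funct. Anal. Appl. \textbf{21} (1987)
\bibitem{Zuc07} Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. \textbf{3} (2007)
\end{thebibliography}

\appendix
\section{Proofs}\label{apx:proofs}

\subsection{Proofs for Functions of Bounded Order}\label{apx:order}
\begin{lemma}[Live Monomials]\label{lem:live}
On $\Omega$, every product $\prod_{i\in\alpha}\ind{\ell_i>0}$ is a linear combination of such products over live subsets of $\alpha$.
\end{lemma}
\begin{proof}
If $\alpha$ is not live, the image of $\intK$ under $(\ell_i)_{i\in\alpha}$ is convex and misses $0$.
So $\sum_i\mu_i\ell_i\le0$ on $\intK$ for some $\mu\ne0$.
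Choose signs $\epsilon_i$ with $\epsilon_i\mu_i\ge0$.
Then $\prod_{i\in\alpha}\ind{\epsilon_i\ell_i>0}=0$ on $\Omega$.
Substituting $\ind{\ell_i<0}=1-\ind{\ell_i>0}$ expresses the product for $\alpha$ by products over proper subsets.
The claim follows by induction.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:order}]
Let $\eta\in(0,1)$ be rational.
For each hidden neuron $v$, we process $v$ and its ancestors layer by layer.
Given an activation pattern for the earlier layers, each pre-activation in the current layer is an affine function $z$ of the input.
We append $\ell_i=z+\eta^i$ to the family, where $i$ is the next free index, and declare the neuron active iff $\ell_i>0$.
The linear parts of all functions created for $v$ lie in a space of dimension at most $r$.
Hence the at most $n$ new functions have at most $(n+1)^r$ strict sign patterns, which we enumerate incrementally by linear programming.
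We continue with each pattern.
In total, $N\le n^2(n+1)^{r(L-1)}\le(n+1)^{rL+1}$.

The functions $z$ have polynomial bit size, independently of $\eta$.
A minimal dependence among linear parts has at most $d+1$ coefficients $\mu_i$ of polynomial bit size.
It gives the constant $\sum_i\mu_i\ell_i=b+\sum_i\mu_i\eta^i$, where $b$ also has polynomial bit size.
For $\eta\le2^{-\mathrm{poly}}$ the non-zero term of lowest degree in $\eta$ dominates, so this constant is non-zero.
Thus the family is simple.

Let $\tilde\Phi_v$ be the value of $v$ under the modified activation rule, and keep the constant component $1$.
A modified neuron outputs $z\,\ind{z+\eta^i>0}$, which differs from $\relu(z)$ by at most $\eta$.
Hence $\norm{\tilde\Phi-\Phi}_2\le2^{\mathrm{poly}}\eta$, and we choose $\eta$ so that this is at most $2^{-B}$.
The function $\tilde\Phi_v$ is a polynomial, with affine coefficients, in the indicators $\ind{\ell_i>0}$ of the functions created for $v$.
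By Lemma~\ref{lem:live}, live monomials suffice.
A live set has independent linear parts and thus at most $r$ elements.\qed
\end{proof}

\subsection{Proof of the Peeling Lemma}\label{apx:peel}
Generic points are found by an algorithmic form of Bang's lemma~\cite{Bang51}.
\begin{lemma}[Generic Points]\label{lem:bang}
Given at most $Q$ affine functions $b_j+\ba_j\cdot\by$ on a Euclidean space, there is $\by$ with $\norm{\by}\le\frac14$ and $|b_j+\ba_j\cdot\by|\ge\norm{\ba_j}/(32Q)$ for all $j$.
If the functions and the inner product are rational, such a point is computable in polynomial time.
\end{lemma}
\begin{proof}
Discard functions with $\ba_j=0$, scale the others to $\frac12\le\norm{\ba_j}\le1$, and discard those with $|b_j|>1$.
The discarded functions satisfy the claim for all $\norm{\by}\le\frac14$.
Put $\rho=1/(4Q)$ and $\by=\rho\sum_j\epsilon_j\ba_j$ for signs $\epsilon_j$.
The potential $\rho\norm{\sum_j\epsilon_j\ba_j}^2+2\sum_j\epsilon_jb_j$ has absolute value at most $3Q$.
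Flipping $\epsilon_j$ changes it by $4\rho\norm{\ba_j}^2-4\epsilon_j(b_j+\ba_j\cdot\by)$, which exceeds $\rho/2$ if $|b_j+\ba_j\cdot\by|<\rho/8$.
After $\mathcal O(Q^2)$ such flips no index of this kind remains.\qed
\end{proof}

Fix $q$. All index sets $\alpha$ below have size $q$. We use the constants
\begin{gather*}
G=2m^2,\qquad Q=(N+1)^{q+1},\qquad P=32Q,\\
\tau=\frac1{32G},\qquad\gamma=\frac{\tau}{4Q},\qquad\beta=\frac{\gamma}{72G^2},\qquad R_0=\frac{6G^2P^2}{\beta}.
\end{gather*}

\paragraph{Charts.}
Let $\alpha_0$ be live, and take $\bo$ and $\norm{\cdot}$ from Algorithm~\ref{alg}.
Then $s_k(\bo)>0$, and $s_k\le m\,s_k(\bo)$ on $X_{\alpha_0}\cap K$.
The norm is definite because $K$ is bounded.
The \emph{chart} of $\alpha_0$ is a system of orthonormal coordinates $\bx=(\bt,\by)\in\R^q\times\R^{d-q}$ with origin $\bo$ and $X_{\alpha_0}=\{\bt=0\}$.
All points with $\norm{\bx}<1$ lie in $\intK$.

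The affine function $\omega=\sum_ks_k/s_k(\bo)$ is at most $m^2$ on $K\cap\{\bt=0\}$.
By LP duality there is $\xi_0\in\R^q$ with $\omega(\bx)\le m^2-\xi_0\cdot\bt$ on $K$.
Since $\norm{\bx}\le\omega(\bx)+m$ on $K$, we get $\norm{\bx}\le G-\xi_0\cdot\bt$ on $K$.
As $K$ contains the unit ball, $\norm{\xi_0}\le G-1$.

Let $\bn_j\in\R^q$ be the gradient of $\ell_j$ with respect to $\bt$.
Call $\alpha$ \emph{transversal} if $(\bn_i)_{i\in\alpha}$ is a basis, and let $(\be_{\alpha,i})_{i\in\alpha}$ be the dual basis.
Then $X_\alpha$ consists of the points $\bp_\alpha(\by)=(\bv_\alpha(\by),\by)$ for an affine map $\bv_\alpha$, and
\begin{equation}\label{eq:u}
\bu_\alpha(\bx):=\bt-\bv_\alpha(\by)=\sum_{i\in\alpha}\ell_i(\bx)\,\be_{\alpha,i}.
\end{equation}
Apply Lemma~\ref{lem:bang} to the functions $\ell_j\circ\bp_\alpha$.
This gives $\by_0$ with $\norm{\by_0}\le\frac14$ and
\begin{equation}\label{eq:generic}
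|\ell_j(\bp_\alpha(\by))|\le P\,(1+\norm{\by})\,|\ell_j(\bp_\alpha(\by_0))|
\end{equation}
for all $\by$, all $j$ and all transversal $\alpha$.
The generic point of Algorithm~\ref{alg} is $(0,\by_0)$, and $E=\{\by=\by_0\}$.
Both are computed from the rational inner product, without orthonormal coordinates.
We abbreviate $\bp_\alpha=\bp_\alpha(\by_0)$.
By simplicity, no $\ell_j$ with $j\notin\alpha$ vanishes on all of $X_\alpha$, so by \eqref{eq:generic} none vanishes at $\bp_\alpha$.
If $\bp_\alpha\in\intK$, it therefore lies in the closure of exactly $2^q$ cells, all of which belong to $\Sigma$.

Applying Lemma~\ref{lem:bang} to the functions $\zeta\mapsto(\xi_0+\zeta)\cdot\be_{\alpha,i}$ gives a vector $\xi$ within distance $\frac14$ of $\xi_0$ such that
\begin{equation}\label{eq:xi}
|\xi\cdot\be_{\alpha,i}|\ge\norm{\be_{\alpha,i}}/P,\qquad\norm{\xi}\le G,\qquad\tfrac34\norm{\bx}\le G-\xi\cdot\bt\ \text{ on }K.
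\end{equation}

For live $\alpha$, put $\theta(\alpha)=\sup_{\bx\in X_\alpha}\norm{\bt}/(1+\norm{\bx})$, and call $\alpha$ \emph{near} if $\theta(\alpha)\le\tau$.
A near $\alpha$ satisfies $\norm{\bt}\le2\tau(1+\norm{\by})$ on $X_\alpha$.
So $X_\alpha$ contains no line with constant $\by$, which means that $\alpha$ is transversal.
Moreover, $\norm{\bv_\alpha(\by)}\le2\tau(1+\norm{\by})$ and $\norm{\bp_\alpha}\le\frac12$.
For near $\alpha$ and $\bx\in K$ we have
\begin{equation}\label{eq:cap}
\xi\cdot\bu_\alpha(\bx)\ge0\quad\Longrightarrow\quad\norm{\bx}\le2G,
\end{equation}
because \eqref{eq:xi} then gives $\frac34\norm{\bx}\le G-\xi\cdot\bv_\alpha(\by)\le G+(1+\norm{\bx})/16$.

\paragraph{Clusters.}
Nearly identical flats must be treated in the same chart.
In a given chart, we say that $\alpha'$ is \emph{$\beta$-close} to $\alpha$ if some bijection $\pi:X_\alpha\to X_{\alpha'}$ satisfies $\norm{\pi(\bx)-\bx}\le\beta(1+\norm{\bx})$ for all $\bx\in X_\alpha$.
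\begin{lemma}[Clusters]\label{lem:cluster}
The live sets of size $q$ can be partitioned into possibly empty classes $C(\alpha_0)$, indexed by the live sets $\alpha_0$, such that the following holds in the chart of $\alpha_0$.
Every $\alpha\in C(\alpha_0)$ is near, and every live $\alpha'$ that is $\beta$-close to some $\alpha\in C(\alpha_0)$ belongs to $C(\alpha_0)$.
\end{lemma}
\begin{proof}
Between two points $\bx,\bx'$, the function $\norm{\bt}/(1+\norm{\bx})$ changes by at most $2\norm{\bx-\bx'}/(1+\norm{\bx})$.
So $\beta$-closeness implies $|\theta(\alpha)-\theta(\alpha')|\le2\beta$, and likewise for any other value of $\beta$.

Next, suppose some $\alpha$ is near in two charts, with origins $\bo_1,\bo_2$ and norms $\norm{\cdot}_{(1)},\norm{\cdot}_{(2)}$.
Then $X_\alpha$ contains a point $\bz$ with $\norm{\bz-\bo_2}_{(2)}\le\frac12$.
This point lies in $K$, and $\norm{\bz-\bo_1}_{(1)}\le2G$ by \eqref{eq:cap}.
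Hence $s_k(\bo_2)\le2s_k(\bz)\le6G\,s_k(\bo_1)$ for all $k$.
It follows that $\norm{\cdot}_{(1)}\le6G\norm{\cdot}_{(2)}$ and $\norm{\bo_2-\bo_1}_{(1)}\le5G$, and thus
\[
1+\norm{\bx-\bo_1}_{(1)}\le6G\,\big(1+\norm{\bx-\bo_2}_{(2)}\big)\quad\text{for all }\bx.
\]
The same holds with the charts exchanged.
So $\beta$-closeness in one of the two charts implies $36G^2\beta$-closeness in the other, where the values of $\theta$ then differ by at most $\gamma$.

In each chart, $\theta$ takes at most $Q$ values.
We can therefore choose $\tau_0\in[0,\tau]$ at distance more than $\gamma$ from all of them.
Let $S(\alpha_0)$ consist of the live $\alpha$ with $\theta(\alpha)\le\tau_0$; it contains $\alpha_0$.
Order the live sets arbitrarily, and obtain $C(\alpha_0)$ from $S(\alpha_0)$ by removing all earlier $S(\alpha_1)$.

Let $\alpha'$ be live and $\beta$-close to $\alpha\in C(\alpha_0)$.
Since $2\beta\le\gamma$, we have $\alpha'\in S(\alpha_0)$.
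If $\alpha'$ belonged to an earlier $S(\alpha_1)$, it would be near in both charts.
The previous paragraph would then give $\alpha\in S(\alpha_1)$, a contradiction.\qed
\end{proof}

\paragraph{Signed Cones.}
Fix a class $C=C(\alpha_0)$ and its chart.
For $\alpha\in C$, $\bx\in\Omega$ and $\zeta\in\R^q$ not orthogonal to any $\be_{\alpha,i}$, define
\[
\Gamma_\alpha(\bx,\zeta)=\prod_{i\in\alpha}\big(\ind{\ell_i(\bx)>0}-\ind{\zeta\cdot\be_{\alpha,i}<0}\big).
\]
The $i$-th factor is non-zero iff $\ell_i(\bx)$ and $\zeta\cdot\be_{\alpha,i}$ have the same sign. By \eqref{eq:u},
\begin{equation}\label{eq:cone}
\Gamma_\alpha(\bx,\zeta)\ne0\quad\Longrightarrow\quad\zeta\cdot\bu_\alpha(\bx)\ge0.
\end{equation}
For a cell $\sigma$, let $\sigma_i\in\{\pm1\}$ be the sign of $\ell_i$ on $\sigma$, let $C_\sigma=\{\alpha\in C\mid\bp_\alpha\in\overline\sigma\}$, and put
\[
\kappa_\sigma(\bx,\zeta)=\sum_{\alpha\in C_\sigma}\Gamma_\alpha(\bx,\zeta)\prod_{i\in\alpha}\sigma_i .
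\]
\begin{lemma}[Support]\label{lem:support}
If $\bx\in\Omega$ and $\kappa_\sigma(\bx,\xi)\ne0$, then $|A(\bx)|\le4NR_0\sup_\sigma|A|$ for every affine function $A$.
\end{lemma}
\begin{proof}
Negating $\ell_i$ negates $\be_{\alpha,i}$, the $i$-th factor of $\Gamma_\alpha$ and $\sigma_i$, so it leaves $\kappa_\sigma$ unchanged.
Positive scaling changes nothing either.
We may thus assume that every $\ell_j$ is positive on $\sigma$, with supremum $1$.
Write $\bx=(\bt,\by)$.
By \eqref{eq:cone} and \eqref{eq:cap}, $\norm{\bx}\le2G$.
We claim that $\ell_j(\bx)\ge-R_0$ for all $j$.
Suppose instead that $\ell_j(\bx)<-R_0$.

\smallskip\noindent\emph{Step 1: After a tilt, no cone contains $\bx$.}
Let $\alpha\in C_\sigma$.
Since $0\le\ell_j(\bp_\alpha)\le1$, inequality \eqref{eq:generic} gives $|\ell_j(\bp_\alpha(\by))|\le3GP\le R_0/2$.
Hence
\[
\bn_j\cdot\bu_\alpha(\bx)=\ell_j(\bx)-\ell_j(\bp_\alpha(\by))<-R_0/2.
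\]
Also $\norm{\bu_\alpha(\bx)}\le3G$, so $\xi\cdot\bu_\alpha(\bx)\le3G^2$.
Put $\lambda=6G^2/R_0=\beta/P^2$ and $\xi'=\xi+\lambda\bn_j$.
Then $\xi'\cdot\bu_\alpha(\bx)<0$ for all $\alpha\in C_\sigma$.
(For $q=0$ this is already a contradiction.)
By \eqref{eq:cone}, $\kappa_\sigma(\bx,\zeta)=0$ for all $\zeta$ near $\xi'$ at which it is defined.

\smallskip\noindent\emph{Step 2: The tilt affects only short edges.}
For $\alpha\in C_\sigma$ and $i\in\alpha$, write $\be=\be_{\alpha,i}$.
Call the hyperplane $\be^\perp\subseteq\R^q$ the \emph{wall} of the pair $(\alpha,i)$, and call the pair \emph{critical} if $\lambda|\bn_j\cdot\be|\ge|\xi\cdot\be|$.
The segment $[\xi,\xi']$ has a convex open neighborhood $W$ that misses the walls of all non-critical pairs.

Let $(\alpha,i)$ be critical.
By \eqref{eq:xi}, $|\bn_j\cdot\be|\ge\norm{\be}/(\lambda P)$.
Walk from $\bp_\alpha$ in direction $(\be,0)$.
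The walk initially stays in $\overline\sigma$: The function $\ell_i$ increases, the other functions in $\alpha$ remain zero, and all remaining ones are positive at $\bp_\alpha$.
Since $0\le\ell_j\le1$ on $\overline\sigma$, the walk leaves $\overline\sigma$ after a distance of at most $\lambda P=\beta/P$.
The exit point has norm less than $1$, so it lies in $\intK$.
Therefore some $\ell_{i'}$ with $i'\notin\alpha$ and $\bn_{i'}\cdot\be<0$ vanishes there.
The set $\alpha'=(\alpha\setminus\{i\})\cup\{i'\}$ is live and transversal, and the exit point is $\bp_{\alpha'}$.
No further function vanishes at $\bp_{\alpha'}$, so $i'$ is unique.
For every $\by'$,
\[
\bp_{\alpha'}(\by')-\bp_\alpha(\by')=-\frac{\ell_{i'}(\bp_\alpha(\by'))}{\bn_{i'}\cdot\be}\,(\be,0).
\]
This vector has norm at most $\beta/P$ for $\by'=\by_0$.
By \eqref{eq:generic}, it has norm at most $\beta(1+\norm{\by'})$ in general.
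So $\alpha'$ is $\beta$-close to $\alpha$, and $\alpha'\in C_\sigma$ by Lemma~\ref{lem:cluster}.

The vector $\be_{\alpha',i'}=\be/(\bn_{i'}\cdot\be)$ is a negative multiple of $\be$.
Thus $(\alpha',i')$ is critical, has the same wall, and its walk leads back to $\bp_\alpha$.
This matches the critical pairs into partners.
For $k\in\alpha\cap\alpha'$, the difference $\be_{\alpha',k}-\be_{\alpha,k}$ is orthogonal to all $\bn_l$ with $l\in\alpha\cap\alpha'$, and hence is a multiple of $\be$.

\smallskip\noindent\emph{Step 3: Partners cancel.}
Let $\zeta$ move inside $W$ across a wall $\be^\perp$, at a point that lies on no different wall.
Each $\alpha\in C_\sigma$ has at most one pair with this wall, and only the summands of such $\alpha$ can change.
Consider partners $(\alpha,i)$ and $(\alpha',i')$ with this wall.
At the crossing point, $\zeta\cdot\be_{\alpha,k}=\zeta\cdot\be_{\alpha',k}\ne0$ for all $k\in\alpha\cap\alpha'$.
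So near this point, the factors with these indices are constant and agree in $\Gamma_\alpha$ and $\Gamma_{\alpha'}$.
Since $\be_{\alpha,i}$ and $\be_{\alpha',i'}$ point in opposite directions, the two remaining factors add up to $\ind{\ell_i(\bx)>0}+\ind{\ell_{i'}(\bx)>0}-1$ on both sides of the wall.
Hence $\kappa_\sigma(\bx,\zeta)$ does not change.

Any two points of $W$ off the walls are joined by a path in $W$ with only such crossings.
With Step~1 we get $\kappa_\sigma(\bx,\xi)=0$.
This contradiction proves the claim.

\smallskip\noindent\emph{Step 4: Extrapolation.}
Let $\bz$ be the average of $N$ points that maximize $\ell_1,\dots,\ell_N$ on $\overline\sigma$, so $\ell_j(\bz)\ge1/N$ for all $j$.
Put $\rho=1/(2NR_0)$.
The point $\bz'=(1-\rho)\bz+\rho\bx$ lies in $K$, and by the claim $\ell_j(\bz')\ge0$ for all $j$.
So $\bz'\in\overline\sigma$.
The lemma follows from $A(\bx)=\big(A(\bz')-(1-\rho)A(\bz)\big)/\rho$.\qed
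\end{proof}

\begin{proof}[of Lemma~\ref{lem:peel}]
By Lemma~\ref{lem:live}, we may represent $h$ by live monomials of size at most $q$.
Define
\[
h''(\bx)=\sum_C\sum_{\alpha\in C}A_\alpha(\bx)\,\Gamma_\alpha(\bx,\xi),
\]
where each class $C$ uses its own chart and its own $\xi$.
When $\Gamma_\alpha$ is expanded, its only monomial of size $q$ is $\prod_{i\in\alpha}\ind{\ell_i>0}$.
So $h'=h-h''$ has order at most $q-1$.

The alternating sum over the $2^q$ cells around $\bp_\alpha$ eliminates every monomial that does not contain $\alpha$.
Therefore $A_\alpha=\sum_{\sigma:\,\bp_\alpha\in\overline\sigma}h_\sigma\prod_{i\in\alpha}\sigma_i$.
Substituting this gives
\[
h''(\bx)=\sum_C\sum_{\sigma\in\Sigma}\kappa_\sigma(\bx,\xi)\,h_\sigma(\bx),
\]
where $\kappa_\sigma$ depends on $C$.
The absolute values of all $\kappa_\sigma(\bx,\xi)$ in this sum add up to at most $2^qQ$.
Lemma~\ref{lem:support} yields $|h''(\bx)|\le2^qQ\cdot4NR_0\norm{h}_\Sigma$, and $R_0=\mathcal O(G^5Q^3)$.\qed
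\end{proof}

\subsection{Proofs for Test Sets}\label{apx:test}
\begin{proof}[of Theorem~\ref{thm:test}]
Take the family from Lemma~\ref{lem:order}, with $B$ chosen below, and run Algorithm~\ref{alg}.
It returns $(2N)^{\mathcal O(r)}$ cells in polynomial time.
Let $h$ have order at most $r$, and apply Lemma~\ref{lem:peel} for $q=r,\dots,0$.
Each step increases $\norm{\cdot}_\Sigma$ of the remainder by a factor of at most $1+R_1$, and the last remainder is zero.
Hence $\sup_\Omega|h|\le(1+R_1)^{r+1}\norm{h}_\Sigma$.

For each $\sigma\in\Sigma$ we compute a barycentric spanner~\cite{AK08}.
Start with $d+1$ affinely independent vertices of $\overline\sigma$.
While some vertex has a barycentric coordinate of absolute value above $2$, which linear programming detects, exchange it for the corresponding vertex.
Each exchange at least doubles the volume of the simplex, so polynomially many exchanges suffice.
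Let $T$ be the union of the resulting sets.
An affine function is bounded on $\sigma$ by $2(d+1)$ times its largest absolute value on the spanner.
Put $R'=2(d+1)(1+R_1)^{r+1}$, evaluated at the upper bound on $N$ from Lemma~\ref{lem:order}.
Then $R'$ does not depend on $B$, and since $d<m$ it is at most $(mn)^{\mathcal O(r^3L)}$.

Let $\ba\in\R^{n+1}$, and let $M$ and $M_T$ be the maxima of $|\ba\cdot\Phi|$ on $K$ and $T$.
Projecting $\ba$ onto $V=\operatorname{span}\Phi(K)$ changes neither, so we assume $\ba\in V$.
The values of $\Phi$ at the vertices of its linear regions in $K$ span $V$ and have polynomial bit size.
Choosing a basis among them and applying Cramer's rule gives $\norm{\ba}_2\le2^{\mathrm{poly}}M$.
A polynomial $B$, independent of $\ba$, therefore makes $h=\ba\cdot\tilde\Phi$ differ from $\ba\cdot\Phi$ by at most $e=M/(4R')$ on $\Omega$.
By continuity, $|h_\sigma-\ba\cdot\Phi|\le e$ on $\overline\sigma$.
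Since $\Omega$ is dense in $K$,
\[
M\le\sup_\Omega|h|+e\le R'(M_T+e)+e\le R'M_T+M/2.
\]
The theorem follows with $R=2R'$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:verify}]
Theorem~\ref{thm:test} applies to every linear functional of $g$.
By separation, $g(K)\subseteq R\operatorname{conv}(g(T)\cup-g(T))$.
This implies the first statement and $g(K)\subseteq\mathcal Z^\Delta$.
The remaining inclusion holds because $\mathcal Z^\Delta$ is a sum of $|T|$ segments, each contained in $R\operatorname{conv}(g(K)\cup-g(K))$.\qed
\end{proof}

\subsection{Proofs for Optimal Differential Verification}\label{apx:pairing}
Here $C_k$ denotes varying constants that depend only on $k\ge2$.
For unit vectors, $s(\bu,\bv)=\sqrt{1-(\bu\cdot\bv)^2}$ is a metric on the lines they span.
We use a classical fact on the cosine transform~\cite[Sect.~3.5]{Sch14}.
There is $J=J(k)$ such that every even $C^J$ function $F$ on the sphere $S^{k-1}$ has the form $F(\bu)=\int|\bu\cdot\by|\,d\nu(\by)$ for a unique even signed measure $\nu$ on $S^{k-1}$.
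By the closed graph theorem, $\nu$ has total variation at most $C_k\norm{F}_{C^J}$.

\begin{lemma}[Fixed Dimension]\label{lem:fixed}
Let $\bu_1,\dots,\bu_n\in S^{k-1}$ and $b_i,\varphi_i\in\R$, with $|\varphi_i|\le1$ and $|\varphi_i-\varphi_j|\le s(\bu_i,\bu_j)$.
Let $H=\max_{\norm{\by}_2\le1}\big|\sum_ib_i|\bu_i\cdot\by|\big|$.
Then $|\sum_ib_i\varphi_i|\le C_knH$.
\end{lemma}
\begin{proof}
Call an even smooth function $F$ on $S^{k-1}$ an \emph{atom} of scale $\rho\le1$ if it is supported in some set $\{\bu\mid s(\bu,\bp)\le2\rho\}$ and its derivatives of each order $l\le J$, including $l=0$, are bounded by $C_k\rho^{1-l}$.

We first show that atoms satisfy $|\sum_ib_iF(\bu_i)|\le C_kH$.
For $\rho\ge\frac14$ this is the fact above.
Otherwise, extend $F$ homogeneously of degree one, and write $\bu=(u_0,\bu')$ with $u_0=\bu\cdot\bp$.
The function
\[
\hat F(z_0,\bz')=F(z_0/\rho,\bz')=\frac{|z_0|}{\rho}\,F(1,\rho\bz'/z_0)
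\]
vanishes unless $\norm{\bz'}_2\le3|z_0|$, and its $C^J$ norm on the sphere is at most $C_k$.
Representing $\hat F$ by a measure $\nu$ gives $F(\bu)=\hat F(\rho u_0,\bu')=\int|\bu\cdot(\rho y_0,\by')|\,d\nu(\by)$.
The points $(\rho y_0,\by')$ lie in the unit ball, which proves the bound.

It remains to write $(\varphi_i)_i$ as the values of a sum of $C_kn$ atoms.
We identify the $\bu_i$ with their lines, regard $\varphi$ as a function on these lines, and use nested nets as in~\cite{HM06}.
Let $Y_0\subseteq Y_1\subseteq\dots$, where $Y_j$ is a maximal subset of the $\bu_i$ with pairwise distances above $2^{-j}$.
Fix a smooth $\psi:\R\to[0,1]$ that is $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and a smooth $\iota$ with $\iota(z)=1/z$ for $z\ge1$.
For $\bp\in Y_j$ put
\[
\psi_{j,\bp}(\bu)=\psi\big(4^js(\bu,\bp)^2\big),\qquad
\chi_{j,\bp}=\psi_{j,\bp}\cdot\iota\Big(\sum_{\bp'\in Y_j}\psi_{j,\bp'}\Big).
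\]
By a packing argument, at most $C_k$ supports on one level overlap, so the derivatives of $\chi_{j,\bp}$ of order $l\le J$ are at most $C_k2^{jl}$.
At each $\bu_i$ we have $\sum_\bp\chi_{j,\bp}=1$.

Let $F_j=\sum_{\bp\in Y_j}\varphi(\bp)\chi_{j,\bp}$.
Since $|Y_0|=1$, the function $F_0$ is an atom.
For large $j$, $F_j(\bu_i)=\varphi_i$.
At the points $\bu_i$,
\[
F_{j+1}-F_j=\sum_{\bp\in Y_j,\ \bp'\in Y_{j+1}}\big(\varphi(\bp')-\varphi(\bp)\big)\,\chi_{j,\bp}\,\chi_{j+1,\bp'}.
\]
A summand vanishes unless $0<s(\bp,\bp')\le3\cdot2^{-j}$, and then it is an atom of scale $2^{-j}$.
For such a summand, let $j'\le j+1$ be the first level with $\bp,\bp'\in Y_{j'}$.
Then $2^{-j'}<3\cdot2^{-j}$, so $j'\ge j-1$.
Charge the summand to one of $\bp,\bp'$ that enters at level $j'$.
Each point is charged for at most three values of $j$ and, by packing, for at most $C_k$ partners each.
So there are at most $C_kn$ atoms.\qed
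\end{proof}

\begin{proof}[of Theorem~\ref{thm:pairing}]
The inequality $D\le U$ follows from \eqref{eq:elementary}.
The odd part $\bw_0\cdot\bx$ and the even part $\sum_ia_i|\bw_i\cdot\bx|$ of $g$ are each bounded by $D$ on the ball.
In particular, $c_0\le2D$.
The linear program is invariant under rescaling neurons, so for the analysis we assume $\norm{\bw_i}_2=1$ for $i\ge1$.
By duality its value is $\sum_ia_i\varphi_i$ for some $\varphi$ with $|\varphi_i|\le2$ and $\big|\varphi_i-|\mu_{ij}|\varphi_j\big|\le2s(\bw_i,\bw_j)$.
As $1-|\mu_{ij}|\le s(\bw_i,\bw_j)$, we get $|\varphi_i-\varphi_j|\le4s(\bw_i,\bw_j)$.

We may assume $d\ge2$.
For each pair $i,j$, including $i=j$, fix a plane containing $\bw_i$ and $\bw_j$.
Let $\Pi$ be a $k\times d$ matrix with independent standard Gaussian entries.
On a plane, the product of the two singular values of $\Pi$ is distributed as a product of two chi variables with $k$ and $k-1$ degrees of freedom.
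For $z\ge1$, except with probability $C_kz^{-(k-1)}$, both variables are at least $1/z$ and the larger singular value is at most $z$.
Both singular values then lie in $[z^{-3},z^3]$.
By a union bound and Markov's inequality, some $\Pi$ has operator norm at most $2\sqrt{kd}$ and singular values in $[1/\lambda,\lambda]$ on all the planes, where $\lambda=C_kn^{6/(k-1)}\ge1$.

Put $\bu_i=\Pi\bw_i/\norm{\Pi\bw_i}_2$, $b_i=a_i\norm{\Pi\bw_i}_2$ and $\varphi_i'=\varphi_i/\norm{\Pi\bw_i}_2$.
Comparing areas shows $s(\bw_i,\bw_j)\le\lambda^2s(\bu_i,\bu_j)$.
Since $\min_\pm\norm{\bw_i\pm\bw_j}_2\le\sqrt2\,s(\bw_i,\bw_j)$, we obtain $|\varphi_i'|\le2\lambda$ and
\[
|\varphi_i'-\varphi_j'|\le\big(4\lambda+2\sqrt2\lambda^3\big)\,s(\bw_i,\bw_j)\le7\lambda^5s(\bu_i,\bu_j).
\]
The sum $\sum_ib_i|\bu_i\cdot\by|$ is the even part of $g$ at $\Pi^\top\by$, so $H\le2\sqrt{kd}\,D$.
Lemma~\ref{lem:fixed} gives
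\[
\sum_ia_i\varphi_i=\sum_ib_i\varphi_i'\le C_k\,n^{1+30/(k-1)}\sqrt d\,D.
\]
Choose $k\ge1+30/\gamma$.\qed
\end{proof}

\subsection{Proofs on Hardness}\label{apx:hard}
\begin{proof}[of Theorem~\ref{thm:dichotomy}]
For the first statement, return $U=R\,D_T$ from Corollary~\ref{cor:verify}.
For the second, we use that it is NP-hard to decide whether a scalar ReLU NN $f$ attains a positive value on $\R^d$.
This holds for depth one~\cite{FGS25}, and also for $d=1$ and unbounded depth~\cite[Sect.~9]{FGHS26}.
If $f$ attains a positive value, it does so at a point of polynomial bit size, and hence in a box $K$ of polynomial bit size.
For $f_1=\relu\circ f$ and $f_2=0$, any verifier with a finite factor decides whether this happens.
In the first case $f_1$ has depth two, and in the second it has rank at most one.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
We need the hardness of \textsc{Max-Satisfy}~\cite{FR06} as a gap statement with few variables, and derive this form by a randomized graph product~\cite{BS92}.
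Fix an integer $k\ge2$ with $k>(c+4)/\gamma$.
For graphs with $p$ vertices, it is NP-hard to distinguish independence number at least $p^{1-1/k}$ (the \emph{yes} case) from at most $p^{1/k}$ (the \emph{no} case)~\cite{Has99,Zuc07}.

Associate with a vertex $v$ the equations $x_v=1$ and $x_u=0$ for all neighbors $u$.
For every $\bx\in\R^p$, the vertices whose equations hold form an independent set.
Draw $M=p^k$ independent uniform $k$-tuples of vertices.
Let $Z_t$ be the common solution set of all equations of the vertices in the $t$-th tuple.
In the yes case, with high probability the indicator vector of a largest independent set lies in at least $p^{k-1}/2$ of the $Z_t$.
In the no case, a fixed independent set contains at most $p$ tuples in expectation, and at least $6p$ with probability at most $2^{-6p}$.
So with high probability no point lies in $6p$ of the $Z_t$.

Let $e_t(\bx)=0$ be a random linear combination of the equations defining $Z_t$, with coefficients uniform in $\{1,\dots,B\}$ and $B=100(p+1)M^{p+1}$.
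Fix $p+1$ indices and impose their equations one at a time.
If the current solution space is not contained in $Z_t$, then $e_t$ vanishes identically on it with probability at most $1/B$.
Otherwise its dimension drops or it becomes empty.
A point that satisfies all $p+1$ equations but lies in none of the corresponding $Z_t$ can exist only if one of these rare events occurs.
By a union bound, with probability at least $0.99$ every point satisfies at most $p$ equations $e_t=0$ without lying in $Z_t$.
In the no case, at most $7p$ of the equations are then simultaneously satisfiable.

An inconsistent subsystem has a linear combination with coefficients of polynomial bit size that equals the constant $1$.
So for some $\eta=2^{-\mathrm{poly}}$, any equations that hold up to error $\eta$ at a common point are consistent.
Homogenize the $e_t$ with a new variable $x_0$, and put $f_2=0$ and
\begin{align*}
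f_1&=\frac1\eta\sum_t\big(\relu(e_t+\eta x_0)-2\,\relu(e_t)+\relu(e_t-\eta x_0)\big)\\
&=\sum_t\max\big(0,\ |x_0|-|e_t|/\eta\big).
\end{align*}
Here $n=3p^k$ and $d=p+1$.
On both the cube and the ball, $D\le7p$ in the no case and $D\ge p^{k-1}/(2\sqrt{p+1})$ in the yes case.
For large $p$ the ratio exceeds $p^{k-3}$, which in turn exceeds $n^{1-\gamma}d^c$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:top1}]
Given a graph on $d$ vertices and an integer $k\ge1$, let $h(\bx)=\sum_v\relu\big(x_v-\sum_{u\sim v}x_u\big)$.
This function is convex, so its maximum on $[0,1]^d$ is attained at a vertex of the cube and equals the independence number.
Fix an integer $t>\ln\frac{\delta}{1-\delta}$ and put
\[
f_1=\big(2t(h-k)+t,\ 0\big),\qquad f_2=\big(2t(h-k)-t,\ 0\big).
\]
If the independence number is below $k$, both NNs strictly prefer the second class everywhere.
Otherwise, since $h(0)=0$, some input has $h(\bx)=k$.
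There $f_1$ selects the first class with confidence above $\delta$, while $f_2$ strictly prefers the second.\qed
\end{proof}

\end{document}
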